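# Differential Privacy from Constant-Depth Queries to Noisy Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Report-noisy-max needs far less noise than it would take to publish the $d$ counts it inspects. Distributed selection protocols exploit this: servers add noise to secret-shared counts and reveal only the argmax. The privacy proof is specific to the exact argmax, however. We show that a rounded variant proposed for this setting does not have its claimed privacy.

We prove a guarantee that depends only on the shape of the computation. Add independent discrete Laplace noise to every count, once. Let an unbounded analyst adaptively evaluate $T$ AND/OR circuits of constant depth $D$ and size $s$, whose inputs are arbitrary predicates of $O(1)$ noisy counts. For $\varepsilon\le1$, the exact answers are $(\varepsilon,\delta)$-differentially private with noise scale
$$O\Big(\log^{D-1}(2sT)\,\sqrt{(T+\log(1/\delta))\log(1/\delta)}\,/\,\varepsilon\Big).$$
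This holds for every $d$, even if one person changes all the counts. The scale is optimal up to a constant when $\log(1/\delta)\le T\le s$, $d\ge sT$, $s$ is large and $\delta\ll\varepsilon^2$.

For other gate types, with $\varepsilon=1$ and short outputs, we show that the ability to compute majority is the only obstruction to privacy, up to polynomial factors. As an application, semi-honest servers with an honest majority can run unaudited constant-depth queries privately after a single round of noise generation.

## 1 Introduction

Suppose that each of $n$ people holds a vector in $\{0,1\}^d$. Publishing the sum privately takes noise of order $\sqrt d$ in each coordinate. Publishing the index of the largest noisy entry takes noise of a scale independent of $d$ [DR14]. Damgård, Keller, Nelson, Orlandi and Pagh [DKN+23] turn this gap into a protocol for the multi-central model [Ste20]. Their servers add noise to secret-shared counts, truncate the shares to save work, and compute the argmax by secure multi-party computation (MPC).

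This design raises a basic question: *what may the secure computation do with the noisy counts?* Closure under post-processing gives no answer, because the noisy vector is not private. Existing proofs treat particular functions, and small changes to the function can break them. Asi et al. [AFN+26] give a related concern, that privacy would depend on unaudited code, as a reason to restrict federated systems to a few fixed primitives.

We show that the gap is a property of all constant-depth computation with short output. Our contributions are:

- **A general privacy theorem** (Theorem 1). One noise vector supports $T$ adaptive constant-depth queries. The noise grows as $\sqrt T$ and polylogarithmically in the circuit size.
- **A protocol for unaudited queries** (Corollary 4). The servers need to check only the number, depth, size and arity of the queries. We assume semi-honest servers with an honest majority.
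- **A matching lower bound** (Theorem 5). In the range stated in the abstract, the dependence on $T$, $s$, $\varepsilon$ and $\delta$ is simultaneously optimal at every fixed depth.
- **A characterization of safe gates** (Theorem 6). At $\varepsilon=1$, and up to polynomial factors, a gate set admits an attack with short output exactly when it computes majority.
- **A correction** (Proposition 3). The privacy lemma for Noise-and-round in [DKN+23] fails under coarse rounding. For monotone rounding, one extra noise variable repairs it.

**Problem formulation.** The dataset is $x^{(1)},\dots,x^{(n)}\in\{0,1\}^d$, with sum $x$. A noisy version $z$ of $x$ is generated once and kept hidden.

A *test* of arity $w$ is any Boolean function of at most $w$ coordinates of $z$. A *circuit* has tests as inputs, AND and OR gates of unbounded fan-in, and negations on any wire. Its *size* is its number of gates, and its *depth* is the largest number of gates on a path. Tests do not count toward either measure.

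A *$(T,D,s,w)$-analyst* is a randomized, computationally unbounded algorithm that makes at most $T$ adaptive queries. Each query is one of the following:

- a circuit of depth at most $D$ and size at most $s$ over tests of arity $w$, answered by its value on $z$;
- a *read* of an index $j$, answered by $z_j$.

For example, each bit of the argmax has the form $\bigvee_j\bigwedge_{j'\ne j}[j\text{ beats }j']$, where $j$ ranges over the indices that have that bit set. This has depth 2 and arity 2, whatever rounding, tie-breaking or errors go into the comparison "beats". A sentence with $D$ quantifiers over indices, followed by any condition on the quantified entries, has depth $D$, arity $D$ and size $O(d^D)$.

**Differential privacy.** Two datasets are neighbors if they differ in one person's vector. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta$$
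for all neighbors $X,X'$ and all events $E$ [DMNS06, DR14]. We write $\varepsilon$-DP when $\delta=0$. For an interactive mechanism, the output is the analyst's view.

**Technical overview.** For two fixed neighbors, each noisy count can be generated from one slightly biased bit, where only the sign of the bias depends on the dataset. Equivalently, most bits are fair and a random few are more strongly biased. Revealing the fair bits costs no privacy, and it applies a random restriction to the analyst's circuits.

The difficulty is that later queries depend on the noise through earlier answers. Composition theorems therefore do not apply, and the circuits are not independent of the restriction. We handle all $2^T$ possible transcripts at once. A switching lemma with exponentially small failure probability shows that each transcript is recognized by its own decision tree, of depth $O(T+\log(1/\delta))$.

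Merging these trees into one by the usual argument would square the depth and lose the $\sqrt T$ bound. Instead we use only the fact that their accepting leaves partition the cube. A change of measure then shows that the privacy loss concentrates as if only $O(T+\log(1/\delta))$ bits had been read.

## 2 Algorithm in the central model

Let $\mathrm{DLap}(\sigma)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-|m|/\sigma}$ at $m$.

> **Algorithm 1: Noise-once**
>
> 1. **Input:** $x^{(1)},\dots,x^{(n)}\in\{0,1\}^d$. **Parameter:** $\sigma>0$.
> 2. Sample $\eta\sim\mathrm{DLap}(\sigma)^d$ and set $z=\sum_i x^{(i)}+\eta$.
> 3. Answer each of the analyst's queries exactly on $z$.

Each $z_j$ on its own is $(1/\sigma)$-DP. The theorem uses only this property and independence. It therefore also applies when, for example, the $z_j$ are models from independent private training runs.

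**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $z_1,\dots,z_d$ be the outputs of independent $(1/\sigma)$-DP mechanisms with countable ranges, each run once on the same dataset. Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $L=\ln(2/\delta)$. If*
$$\sigma\ \ge\ C^D\,w\,\log_2^{D-1}(2sT)\,\frac{\sqrt{(T+L)L}}{\varepsilon},\tag{1}$$
*then the view of every $(T,D,s,w)$-analyst is $(\varepsilon,\delta)$-DP. In particular, this holds for Algorithm 1.*

The proof is in Appendix A.1.

**Lemma 2.** *With probability at least $1-\beta$, all answers of Algorithm 1 are exact for a single vector $z$ with $\|z-x\|_\infty\le\sigma\ln(2d/\beta)$.*

*Proof.* We have $\Pr[|\eta_j|>u]\le2e^{-u/\sigma}$. Take a union bound over $j$. ∎

Consider a selection program whose $\lceil\log_2 d\rceil$ output bits have constant depth $D$, constant arity and size $\mathrm{poly}(d)$. For $\delta=1/\mathrm{poly}(d)$, it is private with $\sigma=O(\log^D(d)/\varepsilon)$, whether or not it is correct. If it always finds an entry within $A$ of the maximum of its input, then its error on $x$ is $A+O(\log^{D+1}(d)/\varepsilon)$ with probability $1-1/d$.

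**Rounding.** The Noise-and-round algorithm of [DKN+23] returns $\arg\max_j\mathrm{round}((x_j+\eta_j)/\gamma)$. Its noise is geometric, with $\Pr[\eta_j\ge m]=e^{-m\varepsilon/2}$ for integers $m\ge0$, and its rounding has error at most $\Delta$. Lemma 1 of the June 2023 version asserts $\varepsilon$-DP for every $\gamma\ge1$.

**Proposition 3.**

*(a) For $d=2$, even $\gamma$, $n\ge\gamma/2$ and rounding to the nearest integer, Noise-and-round is not $\varepsilon'$-DP for any $\varepsilon'<\gamma\varepsilon/2+\ln(1-e^{-\varepsilon/2})$.*

*(b) Let $\eta_1,\dots,\eta_d,\zeta$ be independent geometric variables with ratio $e^{-\varepsilon/3}$. Let each $\mathrm{round}_j$ be nondecreasing with error at most $\Delta$. Then $\arg\max_j\mathrm{round}_j((x_j+\eta_j-\zeta)/\gamma)$, with ties broken by index, is $\varepsilon$-DP. Its error is at most $2\gamma\Delta+6\ln(d)/\varepsilon$ with probability at least $1-1/d$.*

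*Proof.* (a) Round halves up, and break ties toward the larger index as in [DKN+23]. Take the neighboring sums $x=(\gamma/2,\gamma/2-1)$ and $x'=(\gamma/2,\gamma/2)$. On $x$, index 1 wins whenever $\eta_2=0$, which has probability $1-e^{-\varepsilon/2}$. On $x'$, the second rounded value is at least 1. So index 1 wins only if $\eta_1\ge\gamma$, which has probability $e^{-\gamma\varepsilon/2}$.

(b) We use the coupling from the sparse vector technique [DR14]. Suppose that $i$ wins on $x$ with noise $(\eta,\zeta)$. On a neighbor $x'$ with noise $(\eta+2e_i,\zeta+1)$, entry $i$ has not decreased and no other entry has increased. Hence $i$ still wins. This map on noise values is injective and multiplies probabilities by $e^{-\varepsilon}$, which proves privacy.

The common shift cancels in comparisons, so the error is at most $2\gamma\Delta+\max_j\eta_j$. A union bound finishes the proof. ∎

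For $\varepsilon=0.1$ and $\gamma=2^{11}$, the two probabilities in (a) are above $0.048$ and below $e^{-102}$. The original proof charges two units of noise for raising a rounded value by two, whereas this takes about $2\gamma$ units.

## 3 Secure computation of constant-depth queries

There are $k=2t+1$ servers, of which at most $t$ are semi-honestly corrupted. The first $t+1$ are the *computing servers*. To *share* a vector is to split it into $t+1$ uniformly random additive shares modulo $Q$, one for each computing server.

As in [GX17, DKN+23], noise is assembled from negative binomial variables. Let $\mathcal N$ be the law of the difference of two independent $\mathrm{NB}(\frac1{t+1},1-e^{-1/\sigma})$ variables. A sum of $t+1$ independent samples from $\mathcal N$ is a difference of two independent geometric variables, and so has law $\mathrm{DLap}(\sigma)$.

> **Algorithm 2: Distributed-noise-once**
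>
> 1. Each data holder shares its vector.
> 2. Each server samples a vector from $\mathcal N^d$ and shares it.
> 3. Each computing server adds up the shares it has received.
> 4. For each of at most $T$ queries, the servers check the bounds $D,s,w$. They evaluate the query with a perfectly secure honest-majority protocol [BGW88] and open only the answer.

Here we allow more general tests. A test may be any predicate of all the final *shares* of at most $w$ coordinates. This covers comparisons of locally truncated shares, whose rounding errors depend on the shares themselves. A read opens the sum of the shares of one coordinate.

**Correctness.** The total noise in a coordinate is a difference of two nonnegative variables. Since $k<2(t+1)$, each is stochastically dominated by a sum of two geometric variables of ratio $e^{-1/\sigma}$. With probability at least $1-\beta$, all noise values therefore have magnitude at most $B=2\sigma\ln(4d/\beta)$. If $Q>n+2B$, the shares then determine the noisy counts.

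**Security.** Let the adversary control $t$ servers, the analyst, and all data holders except one. By perfect security, its view of step 4 can be simulated from its own shares and the answers.

Fix an honest computing server $S^*$ and a set $H$ of $t+1$ honest servers. Give the adversary the following additional information:

- every share sent to a computing server other than $S^*$;
- the noise and sharing randomness of all servers outside $H$.

Any $t$ of the $t+1$ shares of a vector are uniform. Hence the adversary's information before step 4 is independent of the honest person's vector and of the noise $\eta\sim\mathrm{DLap}(\sigma)^d$ contributed by $H$.

Condition on this information. The final share of $S^*$ in coordinate $j$ is now $x_j+\eta_j$ plus a known constant, modulo $Q$, and all other final shares are known. Every test is thus a test of arity $w$ on $z=x+\eta$, and every read is a function of one coordinate of $z$. Theorem 1 gives the following.

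**Corollary 4.** *For parameters as in Theorem 1, Algorithm 2 is $(\varepsilon,\delta)$-DP against an unbounded adversary that chooses the queries and semi-honestly corrupts any $t$ servers and all data holders but one.*

The noise is generated before any query is known, and no noise is sampled inside the MPC. The depth bound concerns only the function being computed, so the servers may evaluate it by any equivalent circuit.

## 4 Optimality

**Noise scale.** The following bound is proved in Appendix A.2.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds. Let $0<\varepsilon\le1$, $0<\delta\le c\varepsilon^2$, $T\ge\ln(1/\delta)$, $s\ge e^{6D}$ and $d\ge sT$. If Algorithm 1 is $(\varepsilon,\delta)$-DP for all non-adaptive $(T,D,s,1)$-analysts, then*
$$\sigma\ \ge\ c\left(\frac{\ln s}{6D}\right)^{D-1}\frac{\sqrt{T\ln(1/\delta)}}{\varepsilon}.$$

If also $T\le s$, and $D$ and $w$ are fixed, this matches (1) up to a constant factor.

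**Other gates.** Let $\mathcal G$ be any set of Boolean gates that includes unbounded AND and OR. Define $\mathcal G$-circuits in the same way as circuits. The next theorem concerns Algorithm 1 with tests of arity 1, and is proved in Appendix A.3.

**Theorem 6.**

*(a) Let $r$ be an integer with $1\le r\le\sigma$. Suppose that an analyst making $T$ queries, with $\mathcal G$-circuits of depth $D$ and size $s$, violates $(1,\delta)$-DP. Then majority on $2r$ bits has a $\mathcal G$-circuit of depth $D+O(1)$ and size $\mathrm{poly}(r,s,2^T,1/\delta)$.*

*(b) Let $\sigma\ge1$ and $22\sigma^2\le m\le d$. If majority on $m$ bits has a $\mathcal G$-circuit of depth $D$ and size $s$, then one such query violates $(1,1/2)$-DP.*

Call $\mathcal G$ *safe* if, for all constants $a,b,D>0$ and all large $d$, noise scale $d^a$ makes every single query of depth $D$ and size $d^b$ satisfy $(1,d^{-b})$-DP. Apply (a) with $r=\lfloor d^a\rfloor$, and (b) with $m=d$ and $\sigma=d^{1/4}$. This shows that **$\mathcal G$ is unsafe exactly when majority has constant-depth, polynomial-size $\mathcal G$-circuits for infinitely many input lengths.**

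For a fixed prime $q$, circuits of depth $D'$ with AND, OR and $\mathrm{MOD}_q$ gates need size $\exp(m^{\Omega(1/D')})$ to compute majority on $m$ bits [Raz87, Smo87]. For fixed $D$, noise scale $(T+\log(s/\delta))^{O(1)}$ therefore gives $(1,\delta)$-DP even with these gates. We do not know whether the $\sqrt T$ dependence extends to them.

## 5 Related work

The closest privacy results analyze particular functions of a once-noised vector. They include report-noisy-max [DR14], one-shot top-$k$ selection [QSZ21], and minimum spanning trees under input perturbation [PRWZ24]. Cohen and Lyu [CL23, Theorem I.3] show that releasing the top $k$ of many independent $\varepsilon_0$-DP outputs has privacy cost $O(\varepsilon_0(\sqrt{k\log(1/\delta)}+\log(1/\delta)))$. Theorem 1 gives a bound of this form, up to logarithmic factors, for arbitrary adaptive constant-depth queries. The specialized bounds remain sharper for their own functions, and our constants are too large for direct practical use.

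Asi et al. [AFN+26] obtain federated selection from a fixed sparse vector primitive. Capacity-bounded privacy [CIM19] restricts the distinguisher. Here only the queries are restricted, and the guarantee is ordinary differential privacy.

The proofs draw on the following earlier ideas:

- The reduction to biased bits is from [KOV15, MV16].
- The use of random restrictions to bound the advantage of one circuit in detecting a bias appears in work on the coin problem [CGR14].
- Lemmas 8 and 9 are variants of the multi-switching lemma [IMP12, Hås14], proved by Razborov's encoding method [Raz95]; see also [ST19, HMS23]. We include proofs to obtain the exact dependence on $T$.
- The formulas in Theorem 5 follow [OW07, Ama09].
- Theorem 6(a) uses the reduction from bias detection to majority of Shaltiel and Viola [SV10].

Unbounded parties with constant-depth access to a secret also appear in compression games [DI06, CS12] and leakage-resilient cryptography [FRR+10]. Those works bound success probabilities or additive advantages. To our knowledge, the multiplicative guarantee of Theorem 1 and its optimal behavior under adaptive reuse of noise are new.

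## References

- [AFN+26] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- [Ajt83] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. Ann. Pure Appl. Logic, 1983.
- [Ama09] K. Amano. Bounds on the size of small depth circuits for approximating majority. ICALP 2009.
- [BGW88] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
- [CGR14] G. Cohen, A. Ganor, R. Raz. Two sides of the coin problem. RANDOM 2014.
- [CIM19] K. Chaudhuri, J. Imola, A. Machanavajjhala. Capacity bounded differential privacy. NeurIPS 2019.
- [CL23] E. Cohen, X. Lyu. The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044.
- [CS12] A. Chattopadhyay, R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. FOCS 2012.
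- [DI06] B. Dubrov, Y. Ishai. On the randomness complexity of efficient sampling. STOC 2006.
- [DKN+23] I. Damgård, H. Keller, B. Nelson, C. Orlandi, R. Pagh. Differentially private selection from secure distributed computing. arXiv:2306.04564, June 2023.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR14] C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
- [FRR+10] S. Faust, T. Rabin, L. Reyzin, E. Tromer, V. Vaikuntanathan. Protecting circuits from leakage: the computationally-bounded and noisy cases. EUROCRYPT 2010.
- [GX17] S. Goryczka, L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. IEEE TDSC, 2017.
- [Hås14] J. Håstad. On the correlation of parity and small-depth circuits. SIAM J. Comput., 2014.
- [HMS23] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC 2023.
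- [IMP12] R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. SODA 2012.
- [KOV15] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
- [MV16] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.
- [OW07] R. O'Donnell, K. Wimmer. Approximation by DNF: examples and counterexamples. ICALP 2007.
- [PRWZ24] R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. arXiv:2412.10130.
- [QSZ21] G. Qiao, W. Su, L. Zhang. Oneshot differentially private top-$k$ selection. ICML 2021.
- [Raz87] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. Math. Notes, 1987.
- [Raz95] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. Feasible Mathematics II, 1995.
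- [Smo87] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC 1987.
- [ST19] R. Servedio, L.-Y. Tan. Improved pseudorandom generators from pseudorandom multi-switching lemmas. RANDOM 2019.
- [Ste20] T. Steinke. Multi-central differential privacy. arXiv:2009.05401.
- [SV10] R. Shaltiel, E. Viola. Hardness amplification proofs require majority. SIAM J. Comput., 2010.

## A Supplementary material

### A.1 Privacy analysis

We begin with the special case in which the output identifies a subcube. We then reduce the general case to it.

**Lemma 7.** *Partition $\{\pm1\}^m$ into subcubes that each fix at most $K\ge1$ bits. Let $P_+$ and $P_-$ be the product distributions with bit means $\mu$ and $-\mu$. Suppose that $0<\mu\le\varepsilon/(6\sqrt{KL})$, with $\varepsilon,\delta,L$ as in Theorem 1. Then $P_+(E)\le e^\varepsilon P_-(E)+\delta/2$ for every union $E$ of parts.*

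*Proof.* Put $\xi=\ln\frac{1+\mu}{1-\mu}$. Since $\mu\le1/6$, we have $\xi\le3\mu$. A part $A$ that fixes the bits $(b_j)_{j\in I(A)}$ has privacy loss
$$Y(A)=\ln\frac{P_+(A)}{P_-(A)}=\xi\sum_{j\in I(A)}b_j .$$
For $\lambda>0$ let $Z=\mathbb E_{P_+}e^{\lambda\xi b_1}$. Jensen's inequality and Hoeffding's lemma give $1\le Z\le\exp(\lambda\xi\mu+\lambda^2\xi^2/2)$.

Let $\nu$ be the product distribution obtained from $P_+$ by reweighting each bit by $e^{\lambda\xi b_j}/Z$. The parts form a partition, so their $\nu$-probabilities sum to one. Therefore
$$\mathbb E_{P_+}e^{\lambda Y}=\sum_A Z^{|I(A)|}\,\nu(A)\le Z^K .$$
Markov's inequality with $\lambda=\sqrt{2L/K}/\xi$ gives
$$P_+\big[Y>K\xi\mu+\xi\sqrt{2KL}\big]\le e^{-L}=\delta/2 .$$
The threshold is at most $\varepsilon^2/(12L)+\varepsilon/\sqrt2\le\varepsilon$, which proves the claim. ∎

A random restriction $\rho\sim\mathcal R_p$ independently leaves each bit free with probability $p$, and otherwise fixes it to a uniform value.

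**Lemma 8.** *Let $\varphi_1,\dots,\varphi_M$ be DNFs of width at most $W$, and let $p=1/(384W)$. Let $\ell,\tau\ge1$ be integers such that either*

*(a) $2^\ell\ge M$, or*

*(b) $\ell=1$ and $\tau\ge M$.*

*With probability at least $1-2^{-\tau}$ over $\rho\sim\mathcal R_p$, there is a decision tree of depth less than $\tau$ at each leaf of which every $\varphi_i|_\rho$ has decision tree depth less than $\ell$.*

*Proof.* Order the terms of each DNF and the variables of each term. The *canonical tree* of a DNF under a partial assignment finds the first term that is not falsified. It stops if there is no such term, or if that term is satisfied. Otherwise it queries all free variables of the term, which we call a *block*, and repeats.

*The tree.* We build a tree $\Gamma(\rho)$, starting with $\alpha=\rho$ and $i=1$.

- If the canonical tree of $\varphi_i$ under $\alpha$ has depth less than $\ell$, increase $i$. Stop when $i>M$.
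- Otherwise perform a *stage*. Take the first root-to-leaf path $\pi$ of that tree with at least $\ell$ queries, and query all variables on $\pi$. Extend $\alpha$ by the actual answers, which may differ from $\pi$, and keep $i$.

Further restriction cannot increase decision tree depth, so the leaves of $\Gamma(\rho)$ have the required property. It remains to bound its depth.

*Encoding.* Suppose that some branch makes at least $\tau$ queries, and keep the first $\tau$. They fall into at most $\lceil\tau/\ell\rceil$ stages, and only the very last block can be incomplete. Extend $\rho$ to $\rho^*$ by setting each of these $\tau$ variables so as to satisfy its literal in the term of its block.

For each of these variables, record:

- its position in that term;
- its value on $\pi$ and its value on the branch;
- whether it ends a stage, ends only a block, or neither.

There are at most $(12W)^\tau$ such records. Also record the nondecreasing sequence of indices $i$ used in the stages. Given the first record, there are at most $N=\min(M^{\lceil\tau/\ell\rceil},2^{M+\tau})$ such sequences.

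*Decoding.* We recover the blocks in order, starting from $\rho^*$. Just before a block is decoded, the working assignment consists of the stage's $\alpha$, the values of $\pi$ on earlier blocks of that stage, and the values of $\rho^*$ on the current and later blocks.

The block's term is then the first term of $\varphi_i$ that is not falsified. Indeed, earlier terms are falsified by $\alpha$ and the earlier part of $\pi$. Each literal of the block's term is satisfied, except that in the last block some may be unset.

The recorded positions now identify the block's variables, and we overwrite them with their values on $\pi$. At the end of a stage we overwrite all its variables with their values on the branch. This maintains the invariant, so we recover all $\tau$ variables and hence $\rho$.

*Counting.* We have $\Pr[\rho]=(2p/(1-p))^\tau\Pr[\rho^*]\le(4p)^\tau\Pr[\rho^*]$. Summing over the encodings gives
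$$\Pr[\operatorname{depth}\Gamma(\rho)\ge\tau]\le N(48pW)^\tau=N\,8^{-\tau}.$$
In case (b), and in case (a) with $\tau\ge\ell$, we have $N\le4^\tau$ as required. In case (a) with $\tau<\ell$, a tree $\Gamma(\rho)$ of positive depth has depth at least $\ell$. The probability is then at most $2^{-\ell}\le2^{-\tau}$. ∎

**Lemma 9.** *Let $f_1,\dots,f_T$ be circuits of depth at most $D$ and size at most $s$, whose inputs are functions of at most $w$ bits each. Put*
$$\ell=\lceil\log_2(2sT)\rceil,\qquad p=\frac1{384^D\,w\,\ell^{D-1}}.$$
*For every integer $u\ge T$, with probability at least $1-D2^{-u}$ over $\rho\sim\mathcal R_p$, a single decision tree of depth at most $2^Du$ determines all of $f_1|_\rho,\dots,f_T|_\rho$.*

*Proof.* Give the inputs height 0. If a gate of height at least 2 is fed directly by inputs, group those inputs under a new gate of the same type. Inputs now feed only gates of height 1. There are at most $2sT\le2^\ell$ gates in total, and the depth is unchanged.

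Let $W_1=w$, and let $W_h=\ell$ for $h\ge2$. Generate $\rho$ in $D$ rounds, where round $h$ applies $\mathcal R_{1/(384W_h)}$ to the bits that are still free. Before round $h$ we maintain a tree of depth at most $(2^{h-1}-1)u$. At each of its leaves, every gate of height less than $h$ has decision tree depth less than $\ell$. Initially the tree is trivial.

At each leaf, every gate of height at most $h$ is, up to negation, a DNF of width at most $W_h$. Put $\tau=2^{h-1}u$.

- If $h<D$, apply Lemma 8(a) to the gates of height $h$.
- If $h=D$, apply Lemma 8(b) to the $T$ output gates.

A union bound over the at most $2^{\tau-u}$ leaves shows that the round fails with probability at most $2^{-u}$. If it succeeds, prune the current tree according to the new restriction and attach the new trees at its leaves. The depth is now at most $(2^h-1)u$. After round $D$, every output is constant at every leaf. ∎

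**Proof of Theorem 1.** Fix two neighboring datasets and the analyst's coins. We may assume that exactly $T$ queries are made.

*Step 1: biased bits.* Let $P_j$ and $P_j'$ be the two laws of $z_j$, and put $\theta=\tanh(1/(2\sigma))\le1/(2\sigma)$. Privacy of $z_j$ means that $|P_j-P_j'|\le\theta(P_j+P_j')$ pointwise. Hence
$$R_j^\pm=\frac{P_j+P_j'}2\pm\frac{P_j-P_j'}{2\theta}$$
are probability distributions. Independently draw $z_j^+\sim R_j^+$, $z_j^-\sim R_j^-$ and a sign $b_j$, and set $z_j=z_j^{b_j}$. Then $z_j\sim P_j$ if $b_j$ has mean $\theta$, and $z_j\sim P_j'$ if $b_j$ has mean $-\theta$.

The pairs $(z_j^+,z_j^-)$ have the same law under both datasets, so we condition on them. Each test becomes a function of at most $w$ bits. A read of $z_j$ can be answered from the one-gate circuit that outputs $b_j$. The view is therefore a function of the answers to $T$ adaptive circuit queries on $b$.

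*Step 2: restriction.* Take $p$ from Lemma 9, and set
$$u=T+\lceil\log_2(2D/\delta)\rceil,\qquad K=2^Du,\qquad\mu=\theta/p .$$
For a large enough constant $C$, condition (1) implies $\sigma\ge3\sqrt{KL}/(p\varepsilon)$. Hence $\mu\le\varepsilon/(6\sqrt{KL})$.

Generate $b$ by drawing $\rho\sim\mathcal R_p$ and then drawing the free bits independently, with mean $\mu$ or $-\mu$ according to the dataset. The bits of $b$ are then independent with mean $\pm\theta$, as required. The law of $\rho$ does not depend on the dataset.

*Step 3: a partition into subcubes.* For $a\in\{0,1\}^T$, let $f_{a,1},\dots,f_{a,T}$ be the queries the analyst would make if given the answers $a$. These circuits do not depend on $\rho$. The actual answers equal $a$ exactly on the set
$$A_a=\{b: f_{a,i}(b)=a_i\text{ for all }i\},$$
so these sets partition the cube.

Call $\rho$ *good* if the conclusion of Lemma 9 holds for every $a$. By a union bound, $\rho$ is bad with probability at most $2^TD2^{-u}\le\delta/2$. For good $\rho$, each $A_a|_\rho$ is a disjoint union of subcubes that fix at most $K$ bits. Taken over all $a$, these subcubes partition the cube of free bits, and the view is constant on each of them.

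*Step 4: conclusion.* Lemma 7 gives the $(\varepsilon,\delta/2)$ inequality conditional on every good $\rho$. Averaging over $\rho$, the pairs and the analyst's coins gives $(\varepsilon,\delta)$-DP. ∎

### A.2 Proof of Theorem 5

Compare the all-zero dataset with its neighbor in which one person holds the all-ones vector. The tests $[z_j\ge1]$ are independent. They hold with probability $v_0=1/(1+e^{1/\sigma})$ on the first dataset and $v_0'=e^{1/\sigma}v_0$ on the second. Put $\kappa=\ln(s)/(3D)\ge2$ and $\Lambda=(\kappa/2)^{D-1}$.

**One query.** We construct a circuit of depth at most $D$, with at most $s$ gates and $s$ tests, whose acceptance probabilities on the two datasets differ by
$$g\ge\tfrac1{30}\min(1,\Lambda/\sigma).\tag{2}$$
If $\sigma<1$, one test already has gap $\tanh(1/(2\sigma))>1/30$. So assume $\sigma\ge1$.

Use a tree of NOR gates on distinct tests, with fan-in $m_h$ at height $h$. Let $e^{-y_h}$ and $e^{-y_h'}$ be the probabilities that a node of height $h$ outputs 1 on the two datasets. Then
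$$y_h=m_h\psi(y_{h-1}),\qquad\text{where }\ \psi(y)=-\ln(1-e^{-y})=\sum_{j\ge1}e^{-jy}/j,$$
and likewise for $y_h'$. The series shows that $\psi(y)\ge e^{-y}$ and $(\ln\psi)'\le-1$. Also $\psi(y)<1$ for $y\ge\ln2$, and $y_0\in[\ln2,2]$.

Let $\kappa_h=\kappa$ for $h<D$ and $\kappa_D=1$, and choose $m_h=\lceil\kappa_h/\psi(y_{h-1})\rceil$. By induction,
$$y_h\in[\kappa_h,\kappa_h+1),\qquad 2\le m_h\le\kappa e^{\kappa+1}+1\le e^{3\kappa}.$$
The tree therefore has at most $e^{3\kappa D}=s$ leaves, and fewer gates.

Put $G_h=|y_h-y_h'|$, so that $G_0=1/\sigma$. Since $(\ln\psi)'\le-1$, we have $|\ln y_h-\ln y_h'|\ge G_{h-1}$. For all $A,B>0$,
$$|A-B|\ge\tfrac A2\min(1,|\ln A-\ln B|).\tag{3}$$
Hence $G_h\ge(\kappa_h/2)\min(1,G_{h-1})$. As $\kappa\ge2$, this gives $G_D\ge\frac12\min(1,\Lambda/\sigma)$. Applying (3) with $A=e^{-y_D}\ge e^{-2}$ and $B=e^{-y'_D}$ proves (2).

**$T$ queries.** Evaluate $T$ copies of this circuit on disjoint coordinates. Replace each answer by a fair bit with probability $1/2$. The resulting bits are independent, with means $q<q'$ in $[1/4,3/4]$ under the two datasets in some order, and $q'-q=g/2$.

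Let $E$ be the event that at least $Tq'+r$ of the bits are 1. On $E$, the log-likelihood ratio of $q'$ against $q$ is at least
$$T\,\mathrm{KL}(q'\|q)+r\ln\frac{q'(1-q)}{q(1-q')}\ \ge\ 2gr .$$
The standard lower bound on binomial tails gives absolute constants $c_1,C_1>0$ with $\Pr_{q'}[E]\ge c_1e^{-C_1r^2/T}$ for $0\le r\le T/8$. Since $T\ge\ln(1/\delta)$, we may take $r=c_2\sqrt{T\ln(1/\delta)}$, with an absolute constant $c_2>0$, so that $\Pr_{q'}[E]\ge c_1\sqrt\delta$.

If $gr\ge\varepsilon$, privacy implies
$$\delta\ge\Pr_{q'}[E]-e^\varepsilon\Pr_q[E]\ge(1-e^{-\varepsilon})\,c_1\sqrt\delta\ge c_1\varepsilon\sqrt\delta/2 .$$
This contradicts $\delta\le c\varepsilon^2$ when $c$ is small. So $g<\varepsilon/r$.

For small $c$ we also have $r\ge c_2\ln(1/c)\ge30$, and thus $g<1/30$. The minimum in (2) is therefore $\Lambda/\sigma$. We conclude that $\sigma>\Lambda r/(30\varepsilon)$. ∎

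### A.3 Proof of Theorem 6

**Part (b).** Use the datasets and tests of Appendix A.2. Viewed as signs, the tests have mean $\pm\theta$, where $\theta=\tanh(1/(2\sigma))\ge0.46/\sigma$. By Hoeffding's inequality, the majority of $m$ tests identifies the dataset with error probability at most $e^{-m\theta^2/2}<0.1$. Since $0.9>0.1e+1/2$, this violates $(1,1/2)$-DP.

**Part (a).** Step 1 of the proof of Theorem 1 remains valid with the larger value $\theta=1/r$. By averaging, we can fix the analyst's coins and the pairs $(z_j^+,z_j^-)$ so that the violation persists.

The violating event is now an OR, over at most $2^T$ transcripts, of ANDs of $T$ circuits or their negations. It is thus computed by a $\mathcal G$-circuit of depth $D+2$ and size $O(2^TsT)$. Its acceptance probabilities $q_\pm$ on independent bits of mean $\pm1/r$ satisfy $q_+>e\,q_-+\delta$.

*Obtaining a constant gap.* If $q_+>1/2$, then $q_+-q_->0.3$. Otherwise, take the OR of $\lceil1/q_+\rceil\le\lceil1/\delta\rceil$ copies on disjoint bits. Its two acceptance probabilities are at least $1-1/e$ and at most $(1+q_+)/e\le1.5/e$, respectively. In both cases we have a circuit $F$ with gap at least $0.08$.

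One of its two acceptance probabilities differs by at least $0.04$ from its acceptance probability on fair bits. Negating all inputs if necessary, we may assume that this is the one for mean $+1/r$.

*Obtaining majority.* We follow [SV10]. A string $y\in\{\pm1\}^{2r}$ has mean $i/r$ for an integer $i\in[-r,r]$. For $a\in\{1,\dots,r\}$, feed $F$ independent bits, each a uniformly random entry of $y$ with probability $1/a$ and a fair bit otherwise. These bits have mean $0$ if $i=0$, and mean $1/r$ if $i=a$.

Run $O(r)$ independent copies of this experiment. By Hoeffding's inequality and a union bound over $y$, we can fix the randomness so that, for every $y$, the fraction of accepting copies is within $0.01$ of its expectation.

Polynomial-size AND/OR circuits of absolute constant depth can separate strings whose fraction of ones is at most $\alpha$ from those where it is at least $\alpha+0.02$, for any $\alpha$ [Ajt83]. We thus obtain a circuit $F_a$ that accepts every $y$ with $i=0$ and rejects every $y$ with $i=a$. The circuit $F^*=\bigwedge_aF_a$ accepts all balanced strings and rejects all strings of positive mean.

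Let $y^{[j]}$ be $y$ with its first $j$ entries set to $+1$, for $0\le j\le2r$. If $y$ has positive mean, so does every $y^{[j]}$. Otherwise some $y^{[j]}$ is balanced. Hence $\neg\bigvee_jF^*(y^{[j]})$ computes majority. It has depth $D+O(1)$ and size $\mathrm{poly}(r,s,2^T,1/\delta)$. ∎
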